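# LIMIT LAWS FOR THE $L^p$ NORM OF THE WEIGHTED EMPIRICAL QUANTILE PROCESS OF AN ARBITRARY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $1<p<\infty$, and let $T_n$ be the weighted integral over $(1/(n+1),n/(n+1))$ of the $p$th power of the distance between the sample and population quantile functions. The weight satisfies a mild continuity condition, and the distribution is only assumed nondegenerate. We determine the order of the fluctuations of $T_n$ and the form of all its subsequential limit laws. We give necessary and sufficient conditions for asymptotic normality and for convergence, after centering, at the classical rate. For $p=2$ the latter condition is that the quantile function be locally absolutely continuous and the covariance kernel Hilbert–Schmidt. Both criteria also hold for the $p$th power of the empirical Wasserstein distance whenever the $p$th moment is finite.

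*AMS subject classifications.* Primary 60F05; secondary 62G30.

*Key words and phrases.* Quantile process, Wasserstein distance, asymptotic normality, partial attraction, order statistics.

## 1. Introduction.

Consider an independent sample from a nondegenerate distribution function $F$, arranged as $X_{1,n}\le\cdots\le X_{n,n}$. Write $Q$ for the left continuous inverse of $F$, and $Q_n(u)=X_{\lceil nu\rceil,n}$. We allow $F$ to have atoms, gaps in its support, a singular part and arbitrary tails. Fix $1<p<\infty$ and put $u(t)=e^t/(1+e^t)$. Our standing assumption concerns only the weight $w$:

(A) $w>0$ on $(0,1)$, and $t\mapsto\log w(u(t))$ is uniformly continuous on the line.

This admits $w\equiv1$ and every positive continuous weight that varies regularly at 0 and 1. We study

(I) $\displaystyle T_n=\int_{1/(n+1)}^{n/(n+1)}|Q_n(u)-Q(u)|^pw(u)\,du$,

and, when

(B) $w\equiv1$ and $F$ has a finite $p$th absolute moment,

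also

(II) $\displaystyle W_n=\int_0^1|Q_n(u)-Q(u)|^p\,du$.

For $p=2$, $nT_n$ is the squared norm of the process $r_n^{\sqrt w}$ of Mason (1984). The statistic $W_n$ is the $p$th power of the Wasserstein distance between $F$ and the empirical distribution.

Mason obtained the limit law of $nT_n$ from weak convergence in $L^2(0,1)$. He assumed a continuous density quantile function, a covariance kernel of finite trace, and growth conditions. The trace is already infinite for the normal law with $w\equiv1$, where a centering is needed (de Wet and Venter, 1972). Csörgő and Horváth (1990, 1993) and, for $p=2$, del Barrio, Giné and Utzet (2005) went well beyond finite trace. Their limits include centered Brownian integrals, normal laws and functionals of sums of exponential variables. These are the closest results to ours. They compare $Q_n-Q$ with the uniform quantile process, and use smoothness of $F$ together with regularity of its tails. See also Samworth and Johnson (2005), Berthet and Fort (2019), and, for discrete laws, Tameling, Sommerfeld and Munk (2019).

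Necessary and sufficient conditions are known at the classical rate without centering. Csörgő, Horváth and Shao (1993) treat the uniform law. Del Barrio, Giné and Matrán (1999) and Beare and Kaji (2026) treat $p=1$. Bobkov and Ledoux (2019) characterize the relation $EW_n=O(n^{-p/2})$.

Here both the distribution and the norming constants are arbitrary. Put

$$q(t)=Q(u(t)),\qquad v(t)=w(u(t))u'(t),\qquad \varepsilon_n(t)=(nu'(t))^{-1/2}=2n^{-1/2}\cosh(t/2).$$

Thus $\varepsilon_n(t)$ is the standard error of a uniform sample quantile on the logistic scale. With $K=[\log n]$, define

$$\lambda_{n,k}=\int_k^{k+1}\big(q(t+\varepsilon_n(t))-q(t)\big)^pv(t)\,dt,\qquad \sigma_n^2=\sum_{|k|\le K}\lambda_{n,k}^2,$$

$$\tau_n(M)=\sum_{t=\pm\log n}v(t)\big(q(t+M)-q(t-M)\big)^p .$$

Note that $\sigma_n>0$ for large $n$. Under (A) we prove the following.

1. $T_n/a_n$ can be centered so as to be tight if and only if $\sigma_n+\tau_n(M)=O(a_n)$ for every $M$ (Theorem 1).
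2. Every subsequential limit of the normed $T_n$ is an independent sum of two Poisson functionals, countably many Ornstein–Uhlenbeck functionals and a normal variable. For $w\equiv1$ the description is exact (Theorem 2).
3. $T_n$ is asymptotically normal if and only if $\max_{|k|\le K}\lambda_{n,k}=o(\sigma_n)$. Under (B) the same holds for $W_n$ (Theorem 3).
4. $n^{p/2}T_n$ converges after centering if and only if $Q$ is locally absolutely continuous and an explicit sequence is square summable. Under (B) the same holds for $W_n$ (Theorem 4).
5. The only nonzero vague limits on $(0,1)$ of the random measures $|Q_n-Q|^pdu/a_n$, along the whole sequence, are $|B|^\alpha d\mu$, with $B$ a Brownian bridge and $1\le\alpha\le p$. We find their domains of attraction (Theorem 5).

For nonnormal limits of $T_n$ at other than the classical rate, we do not characterize convergence along the whole sequence.

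Since $Q$ cannot be linearized, we use only its monotonicity. This makes the $L^p$ moduli of $Q$ a compact family, which takes the place of the derivative. The model for Theorem 2 is the description of the limit laws of sums by Csörgő, Haeusler and Mason (1988). Its proof borrows the concentration-compactness idea of Lions (1984), and its converse follows Doeblin's (1940) construction of a universal law.

## 2. The asymptotic distribution of $T_n$ and $W_n$.

Take $X_{i,n}=Q(U_{i,n})$, where the $U_{i,n}$ are uniform order statistics. Define $L_n$ by $u(L_n(t))=U_{\lceil nu(t)\rceil,n}$, so that

$$T_n=\int_{-\log n}^{\log n}|q(L_n(t))-q(t)|^pv(t)\,dt. \tag{1}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, which are the joint limits in distribution of the $nU_{i,n}$. Let $N$ be standard normal, and let $Y(t)=B(u(t))/\sqrt{u'(t)}$. The process $Y$ is stationary, with covariance $e^{-|s-t|/2}$.

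Norming constants $a_n$ are positive. The positive constants $c,C$ depend only on $p$, $w$ and any subscripts shown. We use without comment that $v(s+\cdot)/v(s)$ and $\varepsilon_n(s+\cdot)/\varepsilon_n(s)$ are equicontinuous and bounded away from 0 and $\infty$ on compact sets, uniformly in $s$ and $n$.

Two kinds of variable will appear in the limit. For a nondecreasing $g$ such that $dg$ has compact support, put

$$\phi_g(x)=\int_{-\infty}^\infty|g(t+x)-g(t)|^p\,dt .$$

Let $\mathscr C$ be the set of locally uniform limits $\phi$ of such functions with $\phi(1)=1$. A *profile* $(\mu,\phi)$ is a Radon measure $\mu$ with a measurable map $t\mapsto\phi_t\in\mathscr C$. Set $\|\mu\|^2=\sum_l\mu[l,l+1)^2$ and

$$G(\mu,\phi)=\int\{\phi_t(Y(t))-E\phi_t(Y(t))\}\,\mu(dt).$$

We show in Section 3 that this integral converges in mean square when $\|\mu\|<\infty$, and that

$$c\|\mu\|^2\le \operatorname{Var}G(\mu,\phi)\le C\|\mu\|^2. \tag{2}$$

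Next, for $\psi$ nondecreasing and $\rho$ positive and continuous on $(0,\infty)$, put

$$\mathscr M(dx)=|\psi(\Gamma_{\lceil x\rceil})-\psi(x)|^p\rho(x)\,dx .$$

Call $(\psi,\rho)$ *admissible* if, as $r\to\infty$, $\mathscr M[r,2r]\to_P0$ and $\mathscr M[1,r]-c_r$ converges in probability for some constants $c_r$. Any such limit is denoted by $V(\psi,\rho)$. It is determined up to an additive constant.

We now cut (1) into blocks. Let $\bar L_n(t)$ be the point of $[t-1,t+1]$ nearest to $L_n(t)$, and let $\chi(t)=(1-|t|)_+$. For integers $R\ge5$ let $J(R)=\{k:|k|\le K-R\}$. For $k\in J(5)$ and $J\subset J(5)$ put

$$\xi_k=\int\chi(t-k)|q(\bar L_n(t))-q(t)|^pv(t)\,dt,\qquad \Lambda_k=\sum_{|l-k|\le4}\lambda_{n,l},$$

$$Z_J=\sum_{k\in J}(\xi_k-E\xi_k),\qquad \Sigma_J^2=\sum_{k\in J}\Lambda_k^2\le81\sigma_n^2 .$$

The next three propositions are proved in Section 3.

**PROPOSITION 1.**

(i) *For $-\log n\le s<t\le\log n$, the maximal correlation between $\{L_n(r):r\le s\}$ and $\{L_n(r):r\ge t\}$ is at most $Ce^{-(t-s)/2}$.*

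(ii) *The probability that $\bar L_n(t)\ne L_n(t)$ for some $|t|\le K-R+1$ is at most $Ce^{-R}$.*

(iii) $E\xi_k^6\le C\Lambda_k^6$.

**PROPOSITION 2.** *Let $k_n$ be integers with $K-|k_n|\to\infty$. Let $I$ be a finite or infinite interval of integers, with $\Lambda_{k_n+l}=O(a_n)$ for each $l\in I$. Then there are a subsequence and a profile $(\mu,\phi)$ on $\Omega=\{t:\operatorname{dist}(t,I)<2\}$ such that the measures*

$$a_n^{-1}\big(q(s+\varepsilon_n(s))-q(s)\big)^pv(s)\,dt,\qquad s=k_n+t,$$

*converge vaguely to $\mu$ on $\Omega$. Moreover, for finite $I'\subset I$ and $f=\sum_{l\in I'}\chi(\cdot-l)$, we have $Z_{k_n+I'}/a_n\to_dG(f\mu,\phi)$, with convergence of variances.*

**PROPOSITION 3.**

(i) $EZ_J^4\le C\Sigma_J^4$.

(ii) $E\exp(-sZ_J)\le\exp(Cs^2\Sigma_J^2)$ *for all $s\ge0$.*

(iii) *If $\Sigma_{J_n}=O(a_n)$ and $\max_{k\in J_n}\Lambda_k=o(a_n)$, then every limit law of $Z_{J_n}/a_n$ is centered normal, possibly degenerate.*

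(iv) *For every $\delta>0$ there is an $R$ such that*

$$\operatorname{Var}Z_{J(R)}\ge c\sum_{k\in J(2R)}\lambda_{n,k}^2-\delta\sigma_n^2 .$$

Put $Z_n=Z_{J(5)}$ and $b_n^0=\sum_{k\in J(5)}E\xi_k$. Let $A_n^-(R)$ and $A_n^+(R)$ be the parts of (1) over $t<0$ and $t>0$, with the factor $1-\sum_{k\in J(R)}\chi(t-k)$ inserted. Let $e_n^\pm(R)$ be the sum of $E\xi_k$ over the $k\in J(5)\setminus J(R)$ of the indicated sign. By Proposition 1(ii), off an event of probability at most $Ce^{-R}$,

$$T_n-b_n^0=\sum_\pm\{A_n^\pm(R)-e_n^\pm(R)\}+Z_{J(R)} . \tag{3}$$

Since $\varepsilon_n(t)<4$ for $|t|\le K+1$,

$$\lambda_{n,k}\le C_R\,\tau_n(R+6)\quad\text{for }K-R\le|k|\le K. \tag{4}$$

The variables $A_n^\pm(R)$ involve a bounded number of extreme order statistics, and so

$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{A_n^\pm(R)>C_R\,\tau_n(M)\}=0. \tag{5}$$

**LEMMA 1.** *Suppose that, along a subsequence, $\tau_n(M)=o(a_n)$ for every $M$. Then $T_n-b_n^0=Z_n+o_P(a_n)$ along it. If the hypothesis holds with $a_n=\sigma_n$, then $\operatorname{Var}Z_n\asymp\sigma_n^2$.*

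PROOF. For fixed $R$, (4) and (5) show that $A_n^\pm(R)=o_P(a_n)$, and that $e_n^\pm(R)$ and the standard deviation of $Z_n-Z_{J(R)}$ are $o(a_n)$. The first claim follows from (3), and the second from Proposition 3(i) and (iv). □

**THEOREM 1.** *Assume* (A). *Along any subsequence, $(T_n-b_n)/a_n$ is tight for some constants $b_n$ if and only if*

(C) *$\sigma_n+\tau_n(M)=O(a_n)$ for every $M>0$.*

PROOF. Sufficiency follows from (3), (5), Proposition 3(i) and the bound $e_n^\pm(R)\le C_R\sigma_n$.

Assume tightness. Fix $M$ and an integer $i>e^M+2$. Replace $U_{i,n}$ by a point $U'$ drawn uniformly from $(U_{i-1,n},U_{i+1,n})$. The resulting statistic $T_n'$ has the law of $T_n$, so $(T_n-T_n')/a_n$ is tight. The event

$$U_{i,n}<u(-\log n-M),\qquad u(-\log n+M)<U'<(i-1)/n$$

has a positive limiting probability. Since $(x+y)^p-y^p\ge x^p$ for $x,y\ge0$, on this event

$$T_n-T_n'\ge\big(q(-\log n+M)-q(-\log n-M)\big)^p\int_{(i-1)/n}^{i/n}w(u)\,du .$$

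The last integral is at least $c_iv(-\log n)$. The right end is treated in the same way. Hence $\tau_n(M)=O(a_n)$.

Suppose that $\sigma_n/a_n\to\infty$ along a further subsequence. Then Lemma 1 applies with the norming $\sigma_n$. The variables $Z_n/\sigma_n$ have bounded fourth moments and variances bounded below, so they have no degenerate limit. This contradicts $(T_n-b_n)/\sigma_n\to_P0$. □

**THEOREM 2.** *Assume* (A). *If $(T_n-b_n)/a_n$ converges in distribution along a subsequence, then its limit has the law of*

$$V(\psi^-,\rho^-)+V(\psi^+,\rho^+)+\sum_{j\ge1}G(\mu_j,\phi^j)+\gamma N. \tag{6}$$

*Here the terms are independent, the pairs $(\psi^\pm,\rho^\pm)$ are admissible, $\sum_j\|\mu_j\|^2<\infty$ and $\gamma\ge0$.*

*If $w\equiv1$, then $\rho^\pm\equiv1$. In this case there is a single $F$ for which every law of the form* (6) *with $\rho^\pm\equiv1$ arises along some subsequence.*

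PROOF. By Theorem 1, (C) holds. We may take $b_n=b_n^0$, and we pass to further subsequences freely.

*Step 1. The large blocks.* List $J(5)$ as $\kappa_n^1,\kappa_n^2,\dots$ in decreasing order of $\Lambda_k$. The $i$th entry has $\Lambda_k^2\le81\sigma_n^2/i$. We may assume that the difference of any two of the sequences $-K,K,\kappa_n^1,\kappa_n^2,\dots$ is eventually constant or tends to $\pm\infty$. Call the two sequences equivalent in the first case. Choose one representative from each class, obtaining a finite or infinite list $-K,K,k_n^1,k_n^2,\dots$. We may also assume that $\Lambda_k/a_n$ and $E\xi_k/a_n$ converge whenever $k\in J(5)$ is at a fixed offset from a representative.

Proposition 2 gives a profile $(\mu_j,\phi^j)$ on the line for each $k_n^j$, and

$$\mu_j[l,l+1)\le\lim_n\Lambda_{k_n^j+l}/a_n\le\mu_j[l-4,l+5]. \tag{7}$$

In particular $\sum_j\|\mu_j\|^2<\infty$.

Let $H_n(R)$ consist of the $k\in J(5)$ at distance less than $R$ from $\pm K$ or from some $k_n^j$ with $j\le R$. Then $\Sigma^2_{H_n(R)}/a_n^2\to s_R$, where $s_R\uparrow s_\infty<\infty$. Choose $R_n\to\infty$ so slowly that $\Sigma^2_{H_n(R_n)}/a_n^2\to s_\infty$, and put $J_n=J(5)\setminus H_n(R_n)$. Each $\kappa_n^i$ eventually lies outside $J_n$, so $\max_{J_n}\Lambda_k=o(a_n)$. By Proposition 3(iii) we may assume that $Z_{J_n}/a_n\to_d\gamma N$.

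*Step 2. The ends.* We treat the left end; the right end follows by reflection. Put

$$\psi_n(x)=\{w(1/n)/(na_n)\}^{1/p}\,\{Q(x/n)-Q(1/n)\}. \tag{8}$$

By (C), these nondecreasing functions are locally bounded on $(0,\infty)$, uniformly in large $n$. We may assume that $\psi_n\to\psi$ at the continuity points of $\psi$, that $w(x/n)/w(1/n)\to\rho(x)$ locally uniformly, and that $\log n-K$ converges.

In the variable $x=nu$, the integrand of $T_n/a_n$ is

$$|\psi_n(nU_{\lceil x\rceil,n})-\psi_n(x)|^p\,w(x/n)/w(1/n).$$

By bounded convergence, the $A_n^-(R)/a_n$ converge jointly in distribution to integrals $A(R)$ of cutoff functions against $\mathscr M$, with

$$\mathscr M[1,e^{R-1}]\le A(R)\le\mathscr M[1,e^{R+1}].$$

Let $e(R)=\lim e_n^-(R)/a_n$ and $d_R=\sum_{l\ge R}(\lim\Lambda_{l-K}/a_n)^2$. Then $d_R\to0$ and $e(R+1)-e(R)\to0$.

For $R'>R$, the monotonicity of $q$ gives

$$A_n^-(R')-A_n^-(R)\ge\sum_{R\le l<R'}\xi_{l-K}, \tag{9}$$

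with equality off an event of probability at most $Ce^{-R}$. By Chebyshev's inequality,

$$P\{|A(R')-e(R')-A(R)+e(R)|>\delta\}\le Ce^{-R}+Cd_R/\delta^2 .$$

Thus $A(R)-e(R)$ converges in probability, and $A(R+1)-A(R)\to_P0$. It follows that $(\psi,\rho)$ is admissible and that the limit is a version of $V(\psi,\rho)$.

*Step 3. The sum.* Fix $R$. In (3), split $Z_{J(R)}$ into $Z_{J_n}$, the sums over the windows $|k-k_n^j|<R$ for $j\le R$, and a remainder. The remainder has variance at most $Ca_n^2(s_\infty-s_R+o(1))$. The windows cut $J_n$ into at most $R+1$ pieces. The gaps between these pieces, the windows and the two ends tend to infinity. By Proposition 1(i), the corresponding variables are asymptotically independent. Let $n\to\infty$ and then $R\to\infty$. Using (2) and Theorem 4.2 of Billingsley (1968), we obtain (6).

*Step 4. The converse.* Let $w\equiv1$. Call a law *attainable* if, for every $\delta>0$, it lies within Lévy distance $\delta$ of the law of $T_n-b$ for some $b$, some $n>1/\delta$, and some bounded quantile function vanishing on $[\delta,1-\delta]$. The attainable laws form a closed set.

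Call (6) *elementary* if it meets three conditions: $\gamma=0$; the measures $d\psi^\pm$ have compact support in $(0,\infty)$; and there are finitely many profiles, each made of finitely many atoms $t$ with $\mu_j\{t\}\phi_t^j$ of the form $\phi_g$.

Elementary laws are dense among the laws (6). Indeed, $\gamma N$ is a limit of sums of independent one-atom terms. By (2), we may keep finitely many profiles and restrict them to a compact set. That set can be partitioned into finitely many parts on which $(t,\phi_t^j)$ is nearly constant, because $\mathscr C$ is compact (Section 3). Finally, replace $\psi(x)$ by $\psi((x\vee r^{-1})\wedge r)$. With probability tending to one as $r\to\infty$, this leaves $\mathscr M$ unchanged on $[1,r/2]$, does not increase it on $[r/2,2r]$, and removes it beyond $2r$. Admissibility completes the approximation.

To attain an elementary law, let $n$ be large and form a quantile function as a sum of monotone pieces, normalized to vanish at $1/2$. For the ends use $n^{1/p}\psi^-(nu)$ and $-n^{1/p}\psi^+(n(1-u))$. For an atom $t$ of $\mu_j$, put $t_n=t-j[\sqrt{\log n}]$ and use, on the logistic scale,

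$$s\mapsto\{\varepsilon_n(t_n)v(t_n)\}^{-1/p}\,g\big((s-t_n)/\varepsilon_n(t_n)\big).$$

With probability tending to one, for each $s$ at most one piece takes different values at $s$ and $L_n(s)$. Then $T_n$ is the sum of the contributions of the pieces. By (15) below and Step 2, these converge jointly to the variables $\phi_g(Y_j(t))$ and $\mathscr M^\pm[1,\infty)$, where the $Y_j$ are copies of $Y$. The $Y_j$ and $\mathscr M^\pm$ are independent by Proposition 1(i). Hence every law (6) with $\rho^\pm\equiv1$ is attainable.

Take a dense sequence of these laws in which each term is repeated infinitely often. Attain the $r$th term to within $\delta_r$ by a sample size $n_r$ and a function $Q^{(r)}$, where $\delta_1=1/4$ and $\delta_{r+1}=n_r^{-2}$. Put $Q=\sum_r\theta_rQ^{(r)}$, a locally finite sum. Choose $\theta_r>0$ so large that the earlier terms, which are bounded, change $T_{n_r}/\theta_r^p$ by at most $\delta_r$. The later terms affect $T_{n_r}$ with probability at most $2n_r\delta_{r+1}$, which tends to 0. This $Q$ has the required property. □

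Two consequences of the proof will be needed. First, each term $\zeta$ of type $V$ or $G$ constructed in Steps 1 and 2 satisfies

$$\limsup_{s\to\infty}s^{-2}\log Ee^{-s\zeta}\le0. \tag{10}$$

For $V$, combine (9), $A_n^-(R)\ge0$, Proposition 3(ii) and Fatou's lemma. This gives $Ee^{-sV}\le\exp\{se(R)+Cs^2d_R\}$ for every $R$. For $G$ the argument is the same, using $\xi_k\ge0$ in the window $|k-k_n^j|<R$. By (10), such a term cannot be normal unless it is constant.

Second, $V(\psi,\rho)$ is constant only if $\psi$ is constant. To see this, redraw $\Gamma_i$ uniformly between its neighbours, as in the proof of Theorem 1. With positive probability this changes $V$ by at least $(\psi(e^M)-\psi(e^{-M}))^p\int_{i-1}^i\rho$.

We turn to the two end intervals by which $W_n$ differs from $T_n$. Assume (B). With $\psi_n$ as in (8), put

$$f_n(z)=\int_0^{n/(n+1)}(z-\psi_n(x))_+^p\,dx,\qquad \tilde f_n(z)=\int_0^{n/(n+1)}(\psi_n(x)-z)_+^p\,dx\le|z|^p .$$

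Let $\eta_n(y)=f_n(\psi_n(y))-f_n(0)$, which is nondecreasing and vanishes at 1. The left end contributes

$$D_n=f_n(0)+\eta_n(nU_{1,n})+\tilde f_n(\psi_n(nU_{1,n})) \tag{11}$$

to $(W_n-T_n)/a_n$. Everything said about it applies by reflection to the right end.

**LEMMA 2.** *Assume* (B).

(i) *If $\sup_{m\ge n}(n/m)^{1/p}\tau_m(M)=o(a_n)$ for every $M$, then $W_n-T_n=c_n+o_P(a_n)$ for some constants $c_n$.*

(ii) *If $(W_n-b_n)/a_n$ is tight, then* (C) *holds and $\eta_n(y)=O(1)$ for each $y>0$.*

PROOF. (i) Apply the hypothesis with $M=1$ and $m=2^jn$, and sum the increments of $\psi_n$ over dyadic intervals. This gives $|\psi_n(x)|\le o(1)\,x^{-(1+1/p)/p}$ uniformly on $(0,1]$. Since $(p-1)(1+1/p)/p<1$, we get $\int_0^1|\psi_n|^{p-1}\to0$. Also $z=\psi_n(nU_{1,n})\to_P0$. Now integrate the inequality

$$\big||z-\psi_n|^p-|\psi_n|^p\big|\le C(|z|^p+|z||\psi_n|^{p-1}).$$

(ii) The redrawing in the proof of Theorem 1 leaves $W_n-T_n$ unchanged, so $\tau_n(M)=O(a_n)$. Now replace $U_{1,n}$ by a uniform point $U'$ of $(0,U_{2,n})$. This changes $T_n/a_n$ and the last term of (11) by $O_P(1)$. Hence $\eta_n(nU_{1,n})-\eta_n(nU')$ is tight. For $y>1$, the event $\{nU_{1,n}>y,\ nU'<1/y\}$ has a positive limiting probability, so $\eta_n(y)-\eta_n(1/y)=O(1)$. Therefore $(W_n-T_n)/a_n$ is tight after centering. So is $T_n/a_n$, and Theorem 1 gives (C). □

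**THEOREM 3.** *Assume* (A). *There are constants with $(T_n-b_n)/a_n\to_dN$ if and only if*

(D) $\displaystyle\max_{|k|\le K}\lambda_{n,k}\big/\sigma_n\to0$.

*In that case $a_n\asymp\sigma_n$. Under* (B), *the same statements hold for $W_n$.*

PROOF. *Sufficiency.* Let $\delta_n$ be the supremum of the ratio in (D) over all sample sizes $m\ge n$. Since $\lambda_{m,k}$ is nonincreasing in $m$,

$$\sigma_m^2\le\sigma_n^2+2\delta_n^2\sigma_m^2\quad\text{for }n\le m\le2n.$$

By iteration, $\sigma_m\le2(m/n)^{1/p}\sigma_n$ for all $m\ge n$, once $n$ is large. For $t=\pm\log m$ we have

$$(q(t+M)-q(t-M))^p\le\int_{t-M-1}^{t-M}(q(s+2M+1)-q(s))^p\,ds .$$

Lemma a of Section 3 now gives $\tau_m(M)\le C_M\max_{|k|\le\log m'}\lambda_{m',k}$, where $m'=\lceil e^{3M+5}\rceil m$. Consequently

$$\tau_m(M)\le C_M\,\delta_n(m/n)^{1/p}\sigma_n\qquad(m\ge n).$$

Thus Lemma 1 applies with the norming $\sigma_n$, and under (B) so does Lemma 2(i). Proposition 3(i) and (iii) show that $Z_n/(\operatorname{Var}Z_n)^{1/2}\to_dN$. This proves sufficiency for both statistics. Convergence of types gives $a_n\asymp\sigma_n$.

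*Necessity for $T_n$.* Every subsequence contains one along which $N$ is represented as in (6). By Cramér's decomposition theorem and (10), all terms of type $V$ or $G$ are constant. Hence $\psi^\pm$ are constant and, by (2), every $\mu_j=0$. It follows that $\tau_n(M)=o(a_n)$. Then (4) and (7) give $\max_{|k|\le K}\lambda_{n,k}=o(a_n)$. By Lemma 1 and Proposition 3(i), a nondegenerate limit forces $a_n=O(\sigma_n)$. So (D) holds.

*Necessity for $W_n$.* By Lemma 2(ii), we may repeat Steps 1–3 along a subsequence on which also $\eta_n\to\eta$ at the continuity points of $\eta$. By (11), the only change in (6) is that each $V$ is replaced, up to a constant, by

$$\tilde V=V+\eta(\Gamma_1)+\int_0^1(\psi(x)-\psi(\Gamma_1))_+^p\,dx .$$

By Cramér's theorem, $\tilde V$ is normal or constant.

Suppose that $\psi(y_1)<\psi(y_2)$ at two continuity points. The slope of the convex function $f_n$ to the left of $\psi_n(y_1)$ is at most

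$$\frac{\eta_n(y_2)-\eta_n(y_1)}{\psi_n(y_2)-\psi_n(y_1)}=O(1).$$

So $\eta(\Gamma_1)\ge-\beta(1+\psi(\Gamma_1)_-)$ for some finite $\beta$. The integral in $\tilde V$ is at least $\frac12(\psi(1/2)-\psi(\Gamma_1))_+^p$. As $p>1$, the difference $\tilde V-V$ is bounded below. Then $\tilde V$ satisfies (10), and is therefore constant. Redrawing $\Gamma_i$ for a large $i$ shows that this is impossible. Hence $\psi\equiv0$ at both ends, $\tau_n(M)=o(a_n)$, and $\tilde V$ is $\eta(\Gamma_1)$ plus a constant.

Suppose next that $\eta$ is not constant, so that $\eta(\Gamma_1)$ is nondegenerate normal. Consider the sample sizes $2n$ with the same norming $a_n$. We have $\tau_{2n}(M)=o(a_n)$ and, by (4), $\sigma_{2n}=O(a_n)$. Since $\psi_n\to0$ locally uniformly, the left end contributes

$$f_n(0)+\eta_n(nU_{1,2n})+o_P(1)$$

to $(W_{2n}-T_{2n})/a_n$, and similarly on the right. Along a further subsequence, the centered $W_{2n}/a_n$ therefore has a limit containing $\eta(\Gamma_1/2)$ as an independent summand. By convergence of types and Cramér's theorem, $\eta(\Gamma_1/2)$ is normal. But it is distributed as the minimum of two independent copies of $\eta(\Gamma_1)$, and such a minimum is not normal.

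Thus $\eta$ is constant at both ends, for every choice of subsequence. Hence $W_n-T_n=c_n+o_P(a_n)$, so $T_n$ is asymptotically normal and (D) follows. □

We next consider the classical rate. When $Q$ is locally absolutely continuous with derivative $h$, put

$$\ell_k=\int_{u(k)}^{u(k+1)}(u(1-u))^{p/2}h^p(u)w(u)\,du .$$

**THEOREM 4.** *Assume* (A). *The sequence $n^{p/2}T_n-b_n$ is tight for some constants $b_n$ if and only if*

(E) *$Q$ is locally absolutely continuous on $(0,1)$ and $\sum_k\ell_k^2<\infty$.*

*In that case, for suitable $b_n$,*

$$n^{p/2}T_n-b_n\to_d\int_0^1\{|B(u)|^p-E|B(u)|^p\}\,h^p(u)w(u)\,du,$$

*the integral converging in mean square. Under* (B), *the same statements hold for $W_n$.*

PROOF. Tightness gives $\sigma_n=O(n^{-p/2})$, by Theorem 1 or Lemma 2(ii). So on each compact interval the difference quotients of $q$, along some sequence of steps tending to zero, are bounded in $L^p$. As $p>1$, they have a weak limit point in $L^p$, and this is a density for $dq$. Fatou's lemma then gives

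$$\ell_k\le\liminf_n n^{p/2}\lambda_{n,k}, \tag{12}$$

and (E) follows.

Conversely, if $Q$ is locally absolutely continuous, Hölder's inequality gives

$$n^{p/2}\lambda_{n,k}\le C\sum_{l=k}^{k+4}\ell_l\quad(|k|\le K),\qquad n^{p/2}\tau_n(M)\le C_M\sum_{||l|-\log n|\le M+1}\ell_l . \tag{13}$$

Under (E), the hypotheses on $\tau_n$ in Lemmas 1 and 2(i) therefore hold with $a_n=n^{-p/2}$, and it suffices to treat $n^{p/2}Z_n$. By (13), the blocks with $|k|>R$ contribute a variance that tends to zero as $R\to\infty$, uniformly in $n$. To the other blocks apply Proposition 2 with $k_n=0$. The difference quotients of $q$ converge to $q'$ locally in $L^p$. Hence the profile constructed in its proof is, along every subsequence, $\phi_t(x)=|x|^p$ and $\mu(dt)=u'(t)^{-p/2}q'(t)^pv(t)\,dt$. The stated integral is $G(\mu,\phi)$. □

**REMARK 1.** Let $p=2$, and consider the kernel $(x\wedge y-xy)h(x)h(y)(w(x)w(y))^{1/2}$. Its trace is $\sum\ell_k$, which Mason (1984) assumes finite. Its squared Hilbert–Schmidt norm is $\iint e^{-|s-t|}\mu(ds)\mu(dt)\asymp\sum\ell_k^2$. Thus the Hilbert–Schmidt condition, used for smooth $F$ by del Barrio, Giné and Utzet (2005), is necessary. Together with local absolute continuity of $Q$ it is also sufficient.

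**COROLLARY 1.** *Assume* (A). *Let $Q$ be locally absolutely continuous with $\sup_k\ell_k<\infty$. If $\sum\ell_k^2<\infty$, the limit of Theorem 4 holds. Otherwise $T_n$, and under* (B) *also $W_n$, is asymptotically normal. For $p=2$ and $w\equiv1$ this covers every log-concave density.*

PROOF. If the series diverges, (12) and (13) give (D). For a log-concave density, $1/h$ is positive and concave. So $u(1-u)h(u)$ is bounded, and hence so is $\ell_k$ when $p=2$ and $w\equiv1$. □

When all compactly supported weights are considered together, convergence along the whole sequence leaves only power functions from $\mathscr C$.

**THEOREM 5.** *The following are equivalent.*

(i) *For some $a_n$, the random measures $|Q_n(u)-Q(u)|^pdu/a_n$ converge in distribution, in the vague topology on $(0,1)$, to a limit that is not almost surely zero.*

(ii) *There are a function $a$, regularly varying at $0$, and a nonzero Radon measure $\mu$ on $(0,1)$ such that $(Q(u+s)-Q(u))^pdu/a(s)\to\mu$ vaguely as $s\downarrow0$.*

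*In that case the index $\alpha$ of $a$ lies in $[1,p]$. With $a_n=a(n^{-1/2})$ the limit is $|B(u)|^\alpha\mu(du)$.*

PROOF. Write $Q_n(u)=Q(u+n^{-1/2}y_n(u))$, where the uniform quantile process $y_n$ converges weakly to $B$. We apply Lemma b of Section 3 with $g_n=a_n^{-1/p}Q$ and $s_n=n^{-1/2}$. Its hypothesis clearly holds under (ii). It also holds under (i), because $y_n\ge1$ on any given compact interval with probability bounded below.

Every subsequence thus contains one along which the random measures converge to $\mathscr N(du)=\phi_u(B(u))\mu(du)$ for some profile. Under (ii), taking constant $y$ in Lemma b identifies this profile as $(\mu,|x|^\alpha)$. This proves (i), and (14) below gives $1\le\alpha\le p$.

Assume (i), and put $\nu=E\mathscr N$. By Fubini's theorem and differentiation of measures, for $\nu$-almost every $u$,

$$\frac{\mathscr N(u-r,u+r)}{\nu(u-r,u+r)}\to\frac{\phi_u(B(u))}{E\phi_u(B(u))}\quad\text{almost surely as }r\downarrow0.$$

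The law of the right side determines $\phi_u$, since $\phi_u$ is a continuous nondecreasing function of $|x|$ with $\phi_u(1)=1$. So the law of $\mathscr N$ determines the profile, which is therefore the same for all subsequences.

Take a continuous $f\ge0$ with compact support and $\int f\,d\mu=1$. Put $a_f(s)=\int f(u)(Q(u+s)-Q(u))^pdu$. This function is monotone, and

$$a_f(xn^{-1/2})/a_n\to\int f(u)\phi_u(x)\,\mu(du)\qquad(x>0).$$

The limit is positive and continuous, so $a_{n+1}/a_n\to1$. By the sequential criterion for monotone functions (Feller, 1971, Section VIII.8), $a_f$ is regularly varying and the limit is $x^\alpha$. As $a_f(n^{-1/2})\sim a_n$, the index does not depend on $f$. Hence $\phi_u(x)=|x|^\alpha$ for $\mu$-almost every $u$. Monotonicity in $s$ now gives (ii) with $a=a_f$. □

**EXAMPLE 1.** Every $\alpha\in[1,p]$ occurs in Theorem 5. A two-point law gives $\alpha=1$, and the uniform law gives $\alpha=p$. For $1<\alpha<p$ take $Q(u)=(u-\frac12)_+^{(\alpha-1)/p}$. Then $a(s)=s^\alpha$ and $\mu$ is a point mass at $1/2$.

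**EXAMPLE 2.** The size of the tail does not decide normality. Let $w\equiv1$ and $q(t)=\exp(t_+/(2p))$, so that $1-F(x)\asymp x^{-2p}$. For $0\le k\le K$ we have $\lambda_{n,k}\asymp n^{-p/2}e^{k(p-1)/2}$. So (D) fails, and no norming makes $W_n$ asymptotically normal.

Now replace $t_+$ by its integer part. The tail keeps its order, but $F$ becomes discrete and $\lambda_{n,k}\asymp n^{-1/2}$ for $0\le k\le K$. So $W_n$ is asymptotically normal, with fluctuations of order $(n^{-1}\log n)^{1/2}$.

## 3. Bounds and local limits for transformed uniform order statistics.

We first prove two lemmas about monotone functions. For a nondecreasing $g$ and an interval $I$, write $\omega_g(I,s)=\int_I(g(t+s)-g(t))^pdt$. Let $I^r$ denote the $r$-neighbourhood of $I$.

**LEMMA a.** *For $x,s>0$,*

$$\omega_g(I,xs)\le2^p(x\vee x^p)\,\omega_g(I^{(x\vee1)s},s).$$

PROOF. If $x\ge1$, bound an increment of length $xs$ by the sum of $\lceil x\rceil\le2x$ increments of length $s$, and use Minkowski's inequality. If $x<1$, an interval of length $s$ contains $[1/x]\ge1/(2x)$ adjacent intervals of length $xs$. The $p$th power of its increment is at least the sum of the $p$th powers of theirs. Integrate over $I^s$. □

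Each $\phi_g$, and hence each $\phi\in\mathscr C$, is even and nondecreasing in $|x|$. Its $p$th root is subadditive, and Lemma a gives

$$\phi(xs)\le2^p(|x|\vee|x|^p)\,\phi(s). \tag{14}$$

So $\mathscr C$ is compact for locally uniform convergence, and its members vanish only at 0.

To prove (2), first let $\mu$ be finite and expand $\phi_t$ in Hermite polynomials. By (14), the covariance of $\phi_s(Y(s))$ and $\phi_t(Y(t))$ is at most $Ce^{-|s-t|/2}$ in absolute value. This gives the upper bound, and also the mean square convergence when $\|\mu\|<\infty$.

The coefficient $E\phi(N)(N^2-1)$ is positive, being the covariance of two nonconstant nondecreasing functions of $|N|$. By compactness it is bounded below on $\mathscr C$. Projection on the second Wiener chaos therefore gives

$$\operatorname{Var}G(\mu,\phi)\ge c\iint e^{-|s-t|}\mu(ds)\mu(dt),$$

which yields the lower bound.

**LEMMA b.** *Let $g_n$ be nondecreasing on an open interval $\Omega$, and let $0<s_n\to0$. Suppose that $\omega_{g_n}(I,s_n)=O(1)$ for each compact $I\subset\Omega$. Then there are a subsequence and a profile $(\mu,\phi)$ on $\Omega$ such that*

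$$|g_n(t+s_ny_n(t))-g_n(t)|^p\,dt\to\phi_t(y(t))\,\mu(dt)\quad\text{vaguely}$$

*whenever measurable functions $y_n$ converge locally uniformly to a continuous $y$.*

PROOF. Put $\Psi_n(dt,x)=|g_n(t+s_nx)-g_n(t)|^pdt$. Let $f\ge0$ be continuous with compact support. By Lemma a and Minkowski's inequality, the functions $x\mapsto(\int f(t)\Psi_n(dt,x))^{1/p}$ are locally Hölder of order $1/p$, uniformly in large $n$. They vanish at 0. Hence, along a subsequence, $\Psi_n(\cdot,x)\to\Psi(\cdot,x)$ vaguely for every $x$. Set $\mu=\Psi(\cdot,1)$. Lemma a gives $\Psi(\cdot,x)\le2^p(|x|\vee|x|^p)\mu$.

Call $I=[a,b]\subset\Omega$ *regular* if $\mu\{a,b\}=0$. For such an interval let $\hat g_n(t)=g_n((t\vee a)\wedge b)$. Then

$$\Psi(I,x)=\lim_n\int_{-\infty}^\infty|\hat g_n(t+s_nx)-\hat g_n(t)|^p\,dt,$$

because the boundary terms are dominated by the $\Psi_n$-mass of small neighbourhoods of $a$ and $b$. After a change of scale, the integrals on the right are of the form $\phi_g(x)$. So $\Psi(I,\cdot)/\mu(I)\in\mathscr C$ when $\mu(I)>0$.

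Now let centered regular intervals shrink to $t$. Differentiation of measures and the compactness of $\mathscr C$ give $\Psi(dt,x)=\phi_t(x)\mu(dt)$ with $\phi_t\in\mathscr C$. This holds first for rational $x$, and then for all $x$ by continuity.

Given $y$ and $0<\delta<1/2$, divide a regular interval $I$ into regular intervals $I_j$ on which $|y_n-x_j|\le\delta$ for large $n$, with constants $x_j$. On $I_j$,

$$|g_n(t+s_ny_n(t))-g_n(t+s_nx_j)|\le g_n(t+s_n(x_j+\delta))-g_n(t+s_n(x_j-\delta)).$$

The integrals of the $p$th powers of the right sides add up to a quantity tending to $\Psi(I,2\delta)\le C\delta\mu(I)$. Apply Minkowski's inequality and let $\delta\to0$. This gives convergence of the mass of every regular interval, and hence vague convergence. □

PROOF OF PROPOSITION 1. Put $t_i=\log(i/(n+1-i))$. If $|t|\le\log n$ and $i=\lceil nu(t)\rceil$, the mean value theorem gives $|t_i-t|\le C\varepsilon_n^2(t)\le4C$.

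(i) For $i<j$, the maximal correlation of $U_{i,n}$ and $U_{j,n}$ is $e^{-(t_j-t_i)/2}$; compare Székely and Móri (1985). Indeed, the self-adjoint operator $\zeta\mapsto E(E(\zeta\mid U_{j,n})\mid U_{i,n})$ preserves the polynomials in $U_{i,n}$ of each degree $d$. The moments of the beta distribution show that its eigenvalues are

$$\prod_{r=0}^{d-1}\frac{(i+r)(n+1-j+r)}{(j+r)(n+1-i+r)} .$$

Among those with $d\ge1$ the first is the largest. Since the order statistics form a Markov chain, (i) follows.

(ii) Let $S_i$ and $S_i'$ be the sums of the first $i$ and the last $i$ of $n+1$ independent standard exponential variables. We may take $U_{i,n}=S_i/S_{n+1}$. Then

$$L_n(t)-t=\log\frac{S_i}{i}-\log\frac{S'_{n+1-i}}{n+1-i}+(t_i-t),\qquad i=\lceil nu(t)\rceil .$$

For $k\in J(5)$ put $\Delta_k=\sup_{|t-k|\le1}|\bar L_n(t)-t|$. On this range of $t$, both $i$ and $n+1-i$ vary by a bounded factor and are at least $c\varepsilon_n^{-2}(k)$. We have $1\wedge|\log x|\le2|x-1|$. For $r\ge2$, the Doob and Rosenthal inequalities give $E\max_{i\le m}|S_i-i|^r\le C_rm^{r/2}$. Hence

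$$E\Delta_k^r\le C_r\,\varepsilon_n^r(k).$$

In particular $P\{\Delta_k=1\}\le Ce^{|k|}/n$. Summing over $k\in J(R)$ proves (ii).

(iii) By monotonicity, $\xi_k\le Cv(k)\,\omega_q([k-2,k+1],\Delta_k)$. Apply Lemma a with $s=\min_{|t-k|\le4}\varepsilon_n(t)\le1$ and $x=\Delta_k/s$. This gives $\xi_k\le C(1+\Delta_k/\varepsilon_n(k))^p\Lambda_k$, and (iii) follows. □

PROOF OF PROPOSITION 2. Put $Y_n(t)=(L_n(t)-t)/\varepsilon_n(t)$. The representation above and Donsker's theorem show that

$$Y_n(k_n+\cdot)\to_dY\quad\text{locally uniformly, whenever }K-|k_n|\to\infty . \tag{15}$$

For constant $k_n$, this is the convergence of the uniform quantile process. For $k_n\to-\infty$, the first logarithm dominates and the limit is $e^{-t/2}$ times a Brownian motion at time $e^t$. The case $k_n\to\infty$ is symmetric. Since $\varepsilon_n(k_n)\to0$, (15) also holds with $\bar L_n$ in place of $L_n$.

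Let $s_n=\varepsilon_n(k_n)$ and $g_n=(v(k_n)/a_n)^{1/p}q(k_n+\cdot)$. By Lemma a, these satisfy the hypothesis of Lemma b, which gives a profile $(\tilde\mu,\tilde\phi)$. We may assume that $\varepsilon_n(k_n+t)/s_n\to r(t)$ and $v(k_n+t)/v(k_n)\to\tilde v(t)$ locally uniformly. Define

$$\mu(dt)=\tilde\phi_t(r(t))\,\tilde v(t)\,\tilde\mu(dt),\qquad \phi_t(x)=\tilde\phi_t(r(t)x)/\tilde\phi_t(r(t)).$$

This is a profile, since the family of the $\phi_g$ is invariant under dilations and positive multiples.

Lemma b with $y=r$ gives the vague convergence. Lemma b with $y=rY$, applied to an almost surely convergent version of (15), gives

$$a_n^{-1}\sum_{l\in I'}\xi_{k_n+l}\to_d\int f(t)\phi_t(Y(t))\,\mu(dt).$$

Means and variances converge by Proposition 1(iii). □

PROOF OF PROPOSITION 3. (i) Write $\xi_k^\circ=\xi_k-E\xi_k$, and let $i\le j\le k\le l$. Apply Proposition 1(i) and (iii) across the first gap and across the last gap, and take the geometric mean of the two bounds. This gives

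$$|E\xi_i^\circ\xi_j^\circ\xi_k^\circ\xi_l^\circ|\le Ce^{-(j-i)/4}e^{-(l-k)/4}\Lambda_i\Lambda_j\Lambda_k\Lambda_l .$$

Summation proves (i).

(ii) We adapt the operator method used for Chernoff bounds on Markov chains (Lezaud, 1998; León and Perron, 2004). Let $\mathscr G_k$ be generated by $L_n$ on $[k-1,k+1]$. Split $J$ into a bounded number of residue classes and use Hölder's inequality. We may then assume that successive $\mathscr G_k$, $k\in J$, have maximal correlation at most $1/4$. Relabel these indices $1,2,\dots$.

Put $f_j=e^{-s\xi_j}\in[0,1]$ and $P_j=E(f_1\cdots f_j\mid\mathscr G_j)$, with $P_0=1$. By the Markov property, $P_j=f_jE(P_{j-1}\mid\mathscr G_j)$. Let $\alpha_j,\beta_j$ be the mean and standard deviation of $P_j$, and let $m_j,d_j$ be those of $f_j$. Then, coordinatewise,

$$\begin{pmatrix}\alpha_j\\ \beta_j/2\end{pmatrix}\le\begin{pmatrix}m_j\vee\frac12& d_j/2\\ d_j/2&1/4\end{pmatrix}\begin{pmatrix}\alpha_{j-1}\\ \beta_{j-1}/2\end{pmatrix}.$$

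The matrix has norm at most $(m_j\vee\frac12)+d_j^2$. Put $x=sE\xi_j$ and $y=s^2E\xi_j^2\ge x^2$. Both $m_j$ and $\frac12$ are at most $1-x+y/2$, and $d_j^2\le y$. So the norm is at most $e^{-x+2y}$. Multiplying these bounds gives

$$Ee^{-sZ_J}\le\exp\Big(2s^2\sum_jE\xi_j^2\Big),$$

and Proposition 1(iii) completes the proof of (ii).

(iii) Fix an integer $r$. Cut $J_n$ into $r$ consecutive pieces, each having $\sum\Lambda_k^2\le\Sigma_{J_n}^2/r+o(a_n^2)$. Delete the first $j_n$ indices of each piece, where $j_n\to\infty$ and $j_n\max_{J_n}\Lambda_k^2=o(a_n^2)$. By (i), the deleted terms are negligible. By Proposition 1(i), the $r$ remaining sums are asymptotically independent. So any limit law is, for every $r$, a convolution of $r$ centered laws whose fourth moments are $O(r^{-2})$. By Lyapunov's theorem it is normal or degenerate.

(iv) Fix an integer $H\ge2$, and let $I_j=\{j+1,\dots,j+H\}$. We claim that for large $R$, every $I_j\subset J(R)$ satisfies

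$$\operatorname{Var}Z_{I_j}\ge c\sum_{l=1}^{H-1}\lambda_{n,j+l}^2-H^{-1}\Sigma_{I_j}^2, \tag{16}$$

where $c$ is one quarter of the lower constant in (2).

If not, there is a sequence of counterexamples with $K-|j|\to\infty$ and $\Sigma_{I_j}>0$. Apply Proposition 2 with $k_n=j$, $a_n=\Sigma_{I_j}$ and $I=I'=\{1,\dots,H\}$. Since $f=1$ on $[1,H]$, (2) gives

$$\lim a_n^{-2}\operatorname{Var}Z_{I_j}\ge4c\|f\mu\|^2\ge c\sum_{l=1}^{H-1}\mu[l,l+1]^2\ge c\limsup a_n^{-2}\sum_{l=1}^{H-1}\lambda_{n,j+l}^2 .$$

This is a contradiction, so (16) holds.

By Proposition 1, $|\operatorname{Cov}(\xi_k,\xi_l)|\le Ce^{-|k-l|/2}\Lambda_k\Lambda_l$. Therefore

$$\frac1H\sum_j\operatorname{Var}Z_{I_j\cap J(R)}=\sum_{k,l\in J(R)}\Big(1-\frac{|k-l|}{H}\Big)_+\operatorname{Cov}(\xi_k,\xi_l)\le\operatorname{Var}Z_{J(R)}+\frac{C\sigma_n^2}{H}.$$

If also $R\ge H$, then (16) bounds the left side from below by

$$\frac c2\sum_{k\in J(2R)}\lambda_{n,k}^2-\frac{81\sigma_n^2}{H}.$$

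Choosing $H$ large proves (iv). □
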